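# Minimax Rates for Learning the Optimal Region of One Treatment in Multicategory Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential methods estimate a multicategory individualized treatment rule (ITR) by first deciding which patients should receive one target treatment. With two treatments, a target region of finite Vapnik–Chervonenkis (VC) dimension can be learned at the root-$n$ rate whatever the outcome regressions are. We show that with three or more treatments, no method has this property. If the regressions have smoothness $s$ in $d$ variables and the noise exponent is $q<d/s$, the minimax loss of value is
$$n^{-(1+q)s/(2s+d)}\exp\{-\Theta(\sqrt{\log n})\},$$
even when the region is known to be one of two given half-spaces. Thus simplicity of the region improves on regression-based learning by more than any power of $\log n$, but by less than any power of $n$. A sequential outcome-weighted procedure attains this rate. We also determine the minimax exponent for every decision based on the signs of finitely many treatment contrasts. It depends on the decision through a single geometric index, and the classical rates of empirical risk minimization and plug-in classification are its two extremes.

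**Keywords:** Personalized medicine, Multicategory classification, Outcome weighted learning, Minimax rate, Moment matching, Rational approximation

## 1 Introduction

A trial with several arms often raises a question about one of them: for which patients is this treatment better than every alternative? Investigators may expect a simple answer, such as a threshold on a severity score, while knowing little about how the alternatives compare with each other.

For two treatments, a simple answer is easy to learn. Outcome weighted learning (O-learning; Zhao et al., 2012) turns the question into weighted classification and needs no outcome model. When the optimal region lies in a VC class, empirical value maximization attains the rate $n^{-(1+q)/(2+q)}$ under a noise condition with exponent $q$ (Massart and Nédélec, 2006; Kitagawa and Tetenov, 2018). If only smoothness of the regressions is known, the optimal rate is the plug-in rate $n^{-(1+q)s/(2s+d)}$ (Audibert and Tsybakov, 2007), which deteriorates with the dimension.

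For several treatments, Zhou, Wang and Zeng proposed sequential outcome-weighted multicategory (SOM) learning. It determines the region of one target treatment, removes it, and continues with the others. Their risk bound assumes a regular boundary for every comparison of a treatment with an average of other treatments. This leaves open whether some method could learn the target region at a rate governed by that region alone.

Other work addresses different questions. Root-$n$ bounds for multi-arm policy learning restrict the entire rule (Zhou, Athey and Wager, 2023). Minimax results for subgroups concern a single regression function or contrast (Reeve et al., 2023; Bonvini et al., 2023). Nonsmooth functionals and composite hypotheses are often within logarithmic factors of being as hard as function estimation (Lepski et al., 1999; Juditsky and Nemirovski, 2002; Cai and Low, 2011; Kania et al., 2025). Those lower bounds do not apply directly here, because a correctly specified region imposes sign constraints at every feature value under both hypotheses. With two treatments, these constraints make the root-$n$ rate possible.

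In this paper, we find the minimax rate for the target region. With three or more treatments its exponent is that of the plug-in rate, and the attainable improvement is a factor $\exp\{-\Theta(\sqrt{\log n})\}$. We then classify all decisions based on signs of contrasts. Only those determined by a single contrast retain the robustness of O-learning.

The proofs use several earlier ideas. Moment-matched priors come from Lepski et al. (1999). The polynomial degree needed to represent a conjunction of signs was studied by Minsky and Papert (1969), Beigel et al. (1995) and Sherstov (2013). Our score adapts the use by Beigel et al. of the approximation of Newman (1964).

Section 2 formulates the problem and gives the method. Section 3 states the results, Section 4 interprets them for a three-arm trial, and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Optimal region of a target treatment

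We observe $n$ independent copies of $(X,A,R)$, with features $X\in[0,1]^d$, treatment $A\in\{1,\dots,k\}$ and reward $|R|\le1$. The randomization probabilities $\pi_a(x)$ are known. Let $Q_a(x)=E[R\mid X=x,A=a]$ and $Q=(Q_1,\dots,Q_k)$. The vector $Y$ of weighted outcomes $Y_a=R\,I(A=a)/\pi_a(X)$ satisfies $E[Y\mid X]=Q(X)$.

Let $G^*$ be the region where treatment $k$ is optimal. Giving treatment $k$ on a set $G$, and the best remaining treatment elsewhere, loses the value
$$E\Big[\big|Q_k(X)-\max_{a<k}Q_a(X)\big|\,I(X\in G\triangle G^*)\Big].\tag{1}$$
Every ITR that assigns treatment $k$ exactly on $G$ loses at least this much.

We work with a more general formulation. Let $\ell_1,\dots,\ell_J$ be linear forms on $\mathbb R^k$ of norm one, with distinct kernels $H_1,\dots,H_J$. These hyperplanes cut $\mathbb R^k$ into open *chambers*. A *decision* gives each chamber a sign.

A connected component of $H_j\setminus\bigcup_{i\ne j}H_i$ borders two chambers. We call it a *wall* if their signs differ, and a positive or negative *seam* if both have that sign. Hyperplanes without a wall can be deleted, so we assume that $J\geq1$ and that each $H_j$ contains a wall. The *order* of the decision is
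$$L=J\ \text{ if there is no seam},\qquad L=\infty\ \text{ otherwise}.$$

| Decision | Seams | Order |
|---|---|---|
| A treatment beats another, or an average of others | none | $1$ |
| A treatment ranks second of three | none | $2$ |
| Treatment $k$ is optimal, $k\ge3$ | negative only | $\infty$ |
| The optimal treatment lies in a given group of size between $2$ and $k-2$ | both signs | $\infty$ |

Let $\mathcal C_+$ and $\mathcal C_-$ be the closures of the unions of the positive and negative chambers. Define the margin and the loss by
$$m(\theta)=\max\{\operatorname{dist}(\theta,\mathcal C_+),\operatorname{dist}(\theta,\mathcal C_-)\},\qquad \mathcal L(G)=E\big[m(Q(X))\,I(X\in G\triangle G^*)\big],$$
where $G^*$ is now the region where the decision is positive. For a target treatment, $\mathcal L$ is within a factor $\sqrt2$ of (1).

The function $m$ is 1-Lipschitz and positively homogeneous. Moreover,
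$$m(\theta)\ge\min_j|\ell_j(\theta)|,\quad\text{with equality on $\mathcal C_+$ if there is no positive seam.}\tag{2}$$
Indeed, the minimum is the distance from $\theta$ to the boundary of its chamber. Without positive seams, the boundary of a positive chamber lies in $\mathcal C_-$. The same holds with the signs exchanged.

### 2.2 Main idea

O-learning works because the sign of a linear function of $Q(x)$ gives the decision. The integral of that function over a candidate region can be estimated without estimating $Q$. A polynomial in $Q(x)$ can play the same role, at a cost in variance that grows with its degree.

A polynomial with the correct sign everywhere must vanish on a wall, and hence on the whole hyperplane containing it. If it changes sign across the wall, it also changes sign across any seam of that hyperplane. For a target treatment, a seam occurs where the target ties with one competitor while another is better than both. So when $k\ge3$, no such polynomial exists.

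A polynomial of degree $O(D)$ can still have the correct sign for contrasts whose sizes range over a factor $e^{D}$. We first use a regression estimate to settle all clear comparisons, and apply such a polynomial to the remaining ones. Its variance is inflated by $e^{O(D^2)}$. Averaging over a candidate region reduces the variance by a power of $n$, so we can afford $D\asymp\sqrt{\log n}$.

### 2.3 Method and algorithm

Suppose that there is no positive seam and that $G^*$ belongs to a VC class $\mathcal G$. The method uses the exponents $s,q$ of Section 3 and constants $c_1,c_2,C_1,C_2$ fixed in the Appendix. Put
$$b=\lceil\log^2n\rceil,\quad n'=n/\log^5n,\quad h_0=(n')^{-1/(2s+d)},\quad \Delta=2\sqrt k\,C_1h_0^s.$$

**1. Splitting.** Reserve the features of $M=\lfloor n/2\rfloor$ patients as *reference points*, with empirical distribution $\nu$. From the other patients, form $\lfloor\log^4n\rfloor$ batches with independent Poisson$(n')$ sizes.

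Let $v$ be the vector of monomials of degree less than $s$, starting with $1$, and let $v_i=v((X_i-x)/h)$. Each batch gives a local polynomial estimator
$$\widehat Q_h(x)=\frac1{n'h^d}\sum_i(e_1^T\widehat\Sigma^{-1}v_i)Y_i,\qquad \widehat\Sigma=\frac1{n'h^d}\sum_iv_iv_i^T.$$
The sums run over its members with $|X_i-x|\le h$. Set $\widehat Q_h(x)=0$ if $\widehat\Sigma$ has an eigenvalue below $c_1$.

**2. Screening.** Let the pilot estimate $\widetilde Q$ be the coordinatewise median of $b$ independent copies of $\widehat Q_{h_0}$. Define
$$U=\{x:m(\widetilde Q(x))\le\Delta\},\qquad I(x)=\{j:|\ell_j(\widetilde Q(x))|\le2\Delta\}.$$
Outside $U$, use the decision given by $\widetilde Q(x)$. On $U$, the set $I(x)$ is nonempty by (2).

For $\alpha\in\{\pm1\}^{I(x)}$, let $g_x(\alpha)$ be the sign of the chamber on which the $\ell_j$ have signs $\alpha$ for $j\in I(x)$ and the pilot's signs for other $j$. If no such chamber exists, choose the sign arbitrarily.

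**3. Scoring.** Let $D=\lfloor c_2\sqrt{\log n}\rfloor$ and $\eta=e^{-2JD}$. Fix an even $r$ with $(1+2^{-r})^J\le3/2$. Let $\Phi(t)=\prod_{i=0}^{2JD}(t+e^{-i})^r$, which has degree $n_0=r(2JD+1)$. For $x\in U$, define
$$p_x(u)=2\prod_{j\in I(x)}\frac{(e^Du_j)^{2n_0}}{\Phi(e^{-D})}\ \sum_\alpha g_x(\alpha)\prod_{j\in I(x)}\Phi(\alpha_ju_j).\tag{3}$$

Choose $h$ with $C_1h^s=2\eta\Delta$. Expand $p_x$ into monomials and replace each factor $u_j$ by $\ell_j(\widehat Q_h(x))/(4\Delta)$, using the $i$th fresh batch for the $i$th factor of each monomial. Call the result $\widehat F(x)$. For a set $E$, let $\widehat S(E)$ be the median of $b$ independent copies of $\int_{U\cap E}\widehat F\,d\nu$.

**4. Sequential elimination.** Let $\epsilon_n=C_2\Delta^qe^{-D^2}$. Call $G\in\mathcal G$ *plausible* if $\widehat S(G)\ge\max_{G'\in\mathcal G}\widehat S(G')-3\epsilon_n$. Start from $\overline G=[0,1]^d$. While some plausible $G$ satisfies
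$$\nu(U\cap\overline G\setminus G)>\Delta^qe^{-D},$$
replace $\overline G$ by $\overline G\cap G$. The estimate $\widehat G$ agrees with the final $\overline G$ on $U$, and with step 2 elsewhere.

## 3 Theoretical Justification

Fix $s>0$ and $0\le q<d/s$. This is exactly the range in which the two-treatment VC rate is faster than the plug-in rate.

Fix also a class $\mathcal G$ of VC dimension $V<\infty$, subject to the usual measurability conventions. We assume that it contains $G_+=[0,1]^d$ and $G_-=\{x\in G_+:x_1\le1/2\}$. Linear rules are an example. For a sufficiently large constant $B$, assume $\pi_a\ge1/B$ and the following conditions.

**(C.1)** $X$ has a density bounded by $B$, and $P(|X-x|\le t)\ge t^d/B$ for all $x$ in its support and $0<t\le1$.

**(C.2)** For every $a$ and $x$, some polynomial $p$ of degree less than $s$ satisfies $|Q_a(y)-p(y)|\le B|y-x|^s$ for all $y\in[0,1]^d$.

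**(C.3)** $P\{m(Q(X))\le t\}\le Bt^q$ for all $t>0$. For $q=0$ this is no restriction.

**(C.4)** For some $G^*\in\mathcal G$, almost surely $Q(X)\in\mathcal C_+$ on $G^*$ and $Q(X)\in\mathcal C_-$ off $G^*$.

Let $\mathcal R_n=\inf_{\widehat G}\sup E\,\mathcal L(\widehat G)$. The infimum is over all estimators, and the supremum is over all distributions satisfying these conditions. Positive constants $c,C$ may depend on $k,d,s,q,B,V$ and the decision. All bounds hold for large $n$. Define
$$\kappa_L=\frac{1+q}{2+\dfrac qL+\Big(1-\dfrac1L\Big)\dfrac ds},\qquad\text{so that}\qquad\kappa_1=\frac{1+q}{2+q},\quad\kappa_\infty=\frac{(1+q)s}{2s+d}.$$

### 3.1 Minimax rate for a target treatment

**Theorem 1.** *Let $k\ge3$, and let the decision be whether treatment $k$ is optimal. Then*
$$n^{-\kappa_\infty}e^{-C\sqrt{\log n}}\ \le\ \mathcal R_n\ \le\ n^{-\kappa_\infty}e^{-c\sqrt{\log n}}.$$
*The method of Section 2.3 attains the upper bound. The lower bound holds even if $\mathcal G=\{G_-,G_+\}$ and the distribution of $X$ is known. The same bounds hold for every decision with seams of exactly one sign.*

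**Remark 1.** Suppose that the optimal regions of all $k$ treatments lie in $\mathcal G$. Empirical value maximization over such rules then loses $O(n^{-1/2})$ without any smoothness, and this also bounds (1). The slow rate in Theorem 1 therefore comes from the comparisons among the competitors, although the loss never charges for choosing among them.

**Remark 2.** For $q>0$, the minimax misallocation rate $P(X\in\widehat G\triangle G^*)$ is $n^{-qs/(2s+d)}\exp\{-\Theta(\sqrt{\log n})\}$. The upper bound follows by optimizing $t$ in $P(X\in G\triangle G^*)\le Bt^q+\mathcal L(G)/t$. The lower bound follows by omitting the weight $m$ in the proof of Lemma 2.

### 3.2 Risk bounds for general decisions

The next theorem covers all remaining decisions. Together with Theorem 1, it gives $\mathcal R_n=n^{-\kappa_L+o(1)}$.

**Theorem 2.** *(a) Let $L<\infty$. If $(2+q)s\le d$, suppose that the distribution of $X$ is known. Then*
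$$c\,n^{-\kappa_L}\le\mathcal R_n\le n^{-\kappa_L}\log^Cn.$$
*(b) If there are seams of both signs, then*
$$n^{-\kappa_\infty}e^{-C\sqrt{\log n}}\le\mathcal R_n\le n^{-\kappa_\infty}\log^Cn.$$
*When $q=0$, the lower bound in (b) improves to $c\,n^{-\kappa_\infty}/\log^2n$.*

**Corollary 1.** *If (C.2) is omitted, then $\mathcal R_n\to0$ if and only if $L=1$, that is, if and only if the decision is the sign of a single linear form.*

**Remark 3.** For $q=0$, there are three regimes for deciding which of two complementary groups contains the optimal treatment.

- One treatment against one has the root-$n$ rate.
- One against several gains the factor $\exp\{-\Theta(\sqrt{\log n})\}$ over the plug-in rate.
- Several against several gains at most a factor $\log^2n$.

For finite $L$ and $q=0$, the exponent has the form found by Lepski et al. (1999) for estimating even norms.

## 4 Application to the REVAMP Design

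The REVAMP trial (Kocsis et al., 2009) compared medication alone with medication plus either of two psychotherapies. The analysis of Zhou, Wang and Zeng first decides who should receive medication alone. This is the decision in Theorem 1 with $k=3$.

For illustration, take 17 continuous features, $s=2$ and $q=0$. With only one psychotherapy, a linear region for medication alone could be learned at the rate $n^{-1/2}$. With two, the minimax rate is $n^{-2/21+o(1)}$, even if that region is exactly linear. This is a worst-case statement about the design and says nothing about the observed trial data.

## 5 Conclusions

The region of one treatment among three or more cannot be learned at a rate determined by its own complexity. Placing an important treatment first in a sequential procedure does not protect it from difficult comparisons among the others. Guarantees for such procedures need assumptions that go beyond the target region, as the risk bound for SOM learning does.

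We have not determined the constant multiplying $\sqrt{\log n}$, or the subpolynomial factor in Theorem 2(b) when $q>0$. For $2\le L<\infty$ and low smoothness, the rate with an unknown feature distribution is also open. Our procedure uses $s,q,B$ and many sample splits, so a practical adaptive version needs further work.

## Appendix

### A.1 Proof of Theorem 1

#### Lower bound

Call probability measures $\mu_+,\mu_-$ a *$D$-matched pair* if they are supported on $\mathcal C_+$ and $\mathcal C_-$ respectively, within the unit ball, and give the same integral to every polynomial of degree less than $D$.

The first lemma is a version of the logarithmic degree bound for a conjunction of two signs (Sherstov, 2013). We give a direct proof.

**Lemma 1.** *If $L=\infty$, then for every $D\ge2$ there is a $D$-matched pair with $m\ge e^{-CD}$ on both supports.*

*Proof.* Some hyperplane, say $H_1$, contains both a wall and a seam. A segment joining a point of each meets the other hyperplanes at finitely many points. It therefore contains a point $\theta_0$ with a wall on one side and a seam on the other. After a dilation, $|\theta_0|\le1/2$.

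Let $e$ be the unit direction of the segment, let $e'$ be the unit normal to $H_1$ with $\ell_1(e')=1$, and put $\theta(x,y)=\theta_0+xe+ye'$. For $j\ne1$, the affine function $\ell_j(\theta_0+xe)$ is not identically zero.

Hence there is $0<c\le1/4$ such that, for $0<|x|\le c$ and $0<|y|\le c|x|$, each $\ell_j(\theta(x,y))$ with $j\ne1$ has absolute value at least $c|x|$ and a sign depending only on $\operatorname{sign}x$. Also $\ell_1(\theta(x,y))=y$. Thus $m(\theta(x,y))\ge|y|$, and the decision depends only on the signs of $x$ and $y$. The product of its four values is $-1$, since it changes across the wall and not across the seam.

Consider the finite grid
$$x=\pm c\,100^{i-D},\qquad y=\pm c^2\,100^{j-2D},\qquad0\le i,j<D.$$
Suppose that a polynomial of degree less than $D$ has strictly the sign of the decision on this grid. Rescale the variables so that the grid points are $(\pm100^i,\pm100^j)$, and write the polynomial as $\sum a_{ij}x^iy^j$. Choose $(i,j)$ to maximize $|a_{ij}|10^{i^2+j^2}$. Then
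$$|a_{i'j'}|\,100^{ii'+jj'}\le|a_{ij}|\,100^{i^2+j^2}\,10^{-(i-i')^2-(j-j')^2}.$$
Since $(\sum_{t\in\mathbb Z}10^{-t^2})^2<3/2$, the term $a_{ij}x^iy^j$ determines the sign at the four points $(\pm100^i,\pm100^j)$. The product of those four signs is $+1$, a contradiction.

So the vectors of monomials of the positive and negative grid points cannot be strictly separated. Their convex hulls intersect, and a common point gives the pair. ∎

**Lemma 2.** *There are constants $c_0,C_0$ with the following property. Let $\mu_\pm$ be a $D$-matched pair with $\int m\,d\mu_\pm\ge\delta>0$. If $q>0$, suppose also that $m\ge\delta$ on both supports. Let $0<h\le1$ and $0<\lambda\le c_0h^s$, and put $\omega=(\lambda\delta)^q$ and $z=nh^d\lambda^2$. If*
$$\omega\ge(8h)^d\qquad\text{and}\qquad\omega h^{-d}(C_0z)^D\le1/C_0,\tag{4}$$
*then $\mathcal R_n\ge c(\lambda\delta)^{1+q}$. If (C.2) is omitted, $\lambda\le c_0$ suffices.*

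*Proof.* We first construct the distributions. Let $w$ be the largest multiple of $h$ not exceeding $\omega^{1/d}/4$. Then $\omega^{1/d}/8\le w\le1/4$. Let $x_0=(1/2,0,\dots,0)$. Divide the block $x_0+[w,2w]^d$ into $N\le\omega h^{-d}$ cubes of side $h$, with centers $x_i$. The *core* of a cube is the concentric cube of side $h/2$.

Let $X$ be uniform on the union of $G_-$ and the cores. Its density is at most $2$. For a point of a core, the lower bound in (C.1) comes from that core at radii up to order $h$, from the cores of the block at radii up to order $w$, and from $G_-$ at larger radii. For points of $G_-$ it is immediate.

Take smooth functions $\chi,\varphi$ with values in $[0,1]$. Let $\chi=1$ on $[1,2]^d$, with support in $[1/2,3]^d$. Let $\varphi=1$ on $[-1/4,1/4]^d$, with support in $(-1/2,1/2)^d$. Fix a unit vector $\theta_+$ in a positive chamber and set
$$Q(x)=c_0|x-x_0|^s\Big\{1-\chi\Big(\frac{x-x_0}w\Big)\Big\}\theta_++\lambda\sum_{i=1}^N\varphi\Big(\frac{x-x_i}h\Big)\xi_i.$$
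Let $A$ be uniform, and let $R=\pm1$ have conditional mean $Q_A(X)$. Choose $c_0\le1/6$ small enough that $|Q|\le1$.

The Hölder seminorm of order $s$ is invariant under $f\mapsto t^sf(\cdot/t)$, and the bumps have disjoint supports. So (C.2) holds uniformly over $|\xi_i|\le1$.

Under hypothesis $\pm$, draw the $\xi_i$ independently from $\mu_\pm$. Then $Q=c_0|x-x_0|^s\theta_+$ on $G_-$, and $Q=\lambda\xi_i$ on core $i$. Hence (C.4) holds with $G^*=G_\pm$. For (C.3), the set $G_-$ contributes at most $\min(1,Ct^{d/s})\le C't^q$. When $q>0$, the cores have total probability at most $\omega=(\lambda\delta)^q$ and margin at least $\lambda\delta$. Thus (C.3) holds too.

We next compare the two mixture distributions $P_\pm$ of the data. Condition on all features and treatments. The outcomes in $G_-$ have the same law under both hypotheses, and different cores are independent.

Consider a core containing $n_i$ patients. Let $\bar\xi=\int\xi\,d\mu_-$, and use independent outcomes with means $\lambda\bar\xi_{A_t}$ as the reference law. The two mixture densities are
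$$f_\pm=\int\prod_{t=1}^{n_i}(1+u_t)\,d\mu_\pm(\xi),\qquad u_t=\lambda(\xi-\bar\xi)_{A_t}Z_t,\qquad Z_t=\frac{R_t}{1+\lambda\bar\xi_{A_t}R_t}.$$
Here $|u_t|\le3\lambda\le1/2$, and the $Z_t$ are independent and centered under the reference law.

Jensen's inequality and $\log(1+u)\ge u-u^2$ give $f_-\ge e^{-9n_i\lambda^2}$. Expand $f_+-f_-$ in the orthogonal products of the $Z_t$. Terms with fewer than $D$ factors vanish by moment matching. The chi-squared divergence is therefore at most
$$4e^{9n_i\lambda^2}\sum_{l\ge D}\binom{n_i}l(9\lambda^2)^l\le4\binom{n_i}D(9\lambda^2)^De^{18n_i\lambda^2}.$$

The count $n_i$ is binomial with success probability $p\le h^d$, so
$$E\Big[\binom{n_i}De^{tn_i}\Big]\le(npe^t)^D\exp\{np(e^t-1)\}.$$
Summing over the cores gives $\mathrm{KL}(P_+,P_-)\le4N(18z)^De^{36z}$. Condition (4) implies $z\le1/C_0$. For large $C_0$, (4) and Pinsker's inequality give $\mathrm{TV}(P_+,P_-)\le1/8$.

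Finally, let $P_{\pm,i}$ be the mixture in which the prior of $\xi_i$ alone is reweighted in proportion to $m(\xi_i)$. Changing $\xi_i$ alone changes the law of the data by at most $Cz$ in Kullback–Leibler divergence. So $\mathrm{TV}(P_{\pm,i},P_\pm)\le1/8$ for large $C_0$. The sum of the two Bayes risks of any estimator is at least
$$\lambda\delta\sum_i\int_{\text{core }i}\big\{P_{+,i}(x\notin\widehat G)+P_{-,i}(x\in\widehat G)\big\}\,dP_X(x)\ge\tfrac58\lambda\delta\,P_X(\text{cores})\ge c\lambda\delta\omega.\qquad∎$$

Apply both lemmas with
$$D=\lceil\sqrt{\log n}\rceil,\qquad nh^{2s+d}=e^{-2D},\qquad\lambda=c_0h^s,\qquad\delta=e^{-CD}.$$
The first part of (4) holds because $sq<d$. The second holds because $h^{-d}\le n$ and $(C_0z)^D\le C_0^Dn^{-2}$. This proves the lower bound for every decision with $L=\infty$.

#### Upper bound

Call an event *typical* if its probability is $1-O(n^{-K})$ for every $K$, uniformly over the model. The loss is bounded, so atypical events can be ignored. In particular, there are typically enough patients to fill the batches, and we may treat the batches as independent Poisson samples.

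If $b$ independent estimates each have root mean squared error at most $t$, their median has error at most $2t$ except with probability $e^{-b/8}$. This follows from the inequalities of Chebyshev and Hoeffding. Polynomially many such bounds thus typically hold together. By Sauer's lemma, $\mathcal G$ cuts out at most $(M+1)^V$ subsets of the reference points.

*Local estimates.* Put $\sigma_h=(n'h^d)^{-1/2}$. Suppose that $h\le h_0$ and $n'h^d\ge n^c$. For $x$ in the support of $X$,
$$|E\widehat Q_h(x)-Q(x)|\le C_1h^s,\qquad E|\widehat Q_h(x)-Q(x)|^2\le C_1^2\sigma_h^2.\tag{5}$$

To see this, note that $E\widehat\Sigma$ is the Gram matrix of $v$ under a measure on the unit ball with density at most $B$ and mass at least $1/B$. The volume of $\{|a^Tv|\le t\}$ in that ball tends to zero with $t$, uniformly over unit vectors $a$. So the eigenvalues of $E\widehat\Sigma$ are at least some constant $2c_1$. By Bernstein's inequality, those of $\widehat\Sigma$ are at least $c_1$ except with probability $Ce^{-cn'h^d}$.

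On that event, the estimator reproduces polynomials of degree less than $s$, and its weights are bounded by $C/(n'h^d)$. The number of nonzero weights is at most a Poisson variable with mean $O(n'h^d)$. Condition (C.2) and $h^s\le\sigma_h$ now give (5). Also, statistics computed from disjoint balls are independent, because the batches are Poisson samples.

*Screening.* Write $\tau_j(x)=\ell_j(Q(x))$, and abbreviate $m(Q(x))$ to $m$. Call $x$ *accurate* if $|\widetilde Q(x)-Q(x)|\le\Delta$. By (5), each point of the support is typically accurate. So all reference points are typically accurate, and inaccurate points contribute negligibly to the expected loss. At almost every accurate point, the following hold.

- If $x\notin U$, step 2 agrees with $G^*$. If $x\in U$, then $m\le2\Delta$.
- If $j\notin I(x)$, then $\tau_j(x)$ is nonzero and has the pilot's sign. If $j\in I(x)$, then $|\tau_j(x)|\le3\Delta$.

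By (C.1), (C.3) and binomial tail bounds, there is $C_2\ge2$ such that typically
$$\nu(U)\le C_2\Delta^q,\qquad\nu\{x':|x'-x|\le4h\}\le Ch^d\tag{6}$$
for every reference point $x$ and every bandwidth $h$ used.

*Passing from $\nu$ to $P_X$.* We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $\Pi$, it implies that with probability at least $1-\delta$, every set $E$ in the class satisfies
$$P_X(E)\le2\nu(E)+C\{\log\Pi(2M)+\log(4/\delta)\}/M.$$
Condition on the pilot. Apply this to the sets $U\cap(G\triangle G^*)\cap\{t<m\le2\Delta\}$, where $t\ge0$ and $G$ is an intersection of at most $K$ members of $\mathcal G$. Here $\log\Pi(2M)\le CK\log M$. Integrating over $t$ shows that typically, for all such $G$,
$$\int_{U\cap(G\triangle G^*)\cap\{m\le2\Delta\}}m\,dP_X\le2\int_{U\cap(G\triangle G^*)}m\,d\nu+\frac{C\Delta K\log^2n}M.\tag{7}$$

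**Lemma 3.** *The polynomial (3) has degree at most $CD$, and the absolute values of its coefficients sum to at most $e^{CD^2}$. For $u\in[-1,1]^{I(x)}$:*

*(i) if $\min_j|u_j|\ge\eta$, then $p_x(u)$ has sign $g_x(\operatorname{sign}u)$;*

*(ii) if $\min_j|u_j|\ge e^{-D}$, then $|p_x(u)|\ge1$;*

*(iii) if $\min_j|u_j|\le\eta$, then $|p_x(u)|\le e^{-D^2}$.*

*Proof.* For $t\in[0,1]$ we have $0\le\Phi(-t)\le\Phi(t)$. If $t\ge\eta$, some $e^{-i}$ with $0\le i\le2JD$ lies in $[t,et]$. Its factor gives $\Phi(-t)\le2^{-r}\Phi(t)$.

In case (i), the terms with $\alpha\ne\operatorname{sign}u$ therefore total at most $(1+2^{-r})^J-1\le1/2$ times the remaining term. This proves (i). Since $\Phi$ increases on $[0,1]$, it also proves (ii).

The coefficients of $\Phi$ are positive and sum to $\Phi(1)\le e^{Dn_0}\Phi(e^{-D})$. Thus $p_x$ has degree at most $3Jn_0$ and absolute coefficient sum at most $2^{J+1}e^{3JDn_0}$.

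In case (iii), $\prod_je^D|u_j|\le e^{-JD}$. Hence $|p_x(u)|\le2^{J+1}e^{-JDn_0}\le e^{-D^2}$. ∎

*The score.* Condition on the reference points and the pilot. Put
$$u_j(x)=\frac{E\ell_j(\widehat Q_h(x))}{4\Delta},\qquad f(x)=E\widehat F(x)=p_x(u(x)).$$
At reference points of $U$, (5) gives $|u_j-\tau_j/(4\Delta)|\le\eta/2$, and so $|u_j|\le1$ for $j\in I(x)$. If $\min_j|u_j|\ge\eta$, then $Q(x)$ lies in a chamber with sign $g_x(\operatorname{sign}u)$.

Let $W=U\cap G^*\cap\{m\ge8\Delta e^{-D}\}$. On $W$, the equality in (2) gives $\min_j|u_j|\ge e^{-D}$. By Lemma 3, at reference points of $U$,
$$f\ge-e^{-D^2}\text{ on }G^*,\qquad f\le e^{-D^2}\text{ off }G^*,\qquad f\ge1\text{ on }W.$$
Write $S(G)=\int_{U\cap G}f\,d\nu$. These inequalities and (6) imply that for every $G$,
$$S(G^*)-S(G)\ge\nu(W\setminus G)-\epsilon_n.\tag{8}$$

Since $\sigma_h/\Delta\le e^{CD}$, each factor $\ell_j(\widehat Q_h)/(4\Delta)$ has second moment at most $e^{CD}$. Independence of the factors and Lemma 3 give $E\widehat F(x)^2\le e^{CD^2}$, with $C$ not depending on $c_2$. Values of $\widehat F$ at points more than $2h$ apart are independent. So (6) gives
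$$\operatorname{Var}\int_{U\cap G}\widehat F\,d\nu\le Ce^{CD^2}\Delta^qh^d\le\Delta^{2q}e^{-2D^2}.$$
The last step holds for small $c_2$, because $h^d/\Delta^q\le Ch_0^{d-sq}\le n^{-c}$. Thus typically $|\widehat S(G)-S(G)|\le\epsilon_n$ for all $G\in\mathcal G$.

*Elimination.* By (8), $G^*$ is plausible. Every plausible $G$ has $S(G^*)-S(G)\le5\epsilon_n$, and hence $\nu(W\setminus G)\le6\epsilon_n$. By (6), step 4 stops after at most $C_2e^D$ intersections. At that point,
$$\nu(U\cap\overline G\setminus G^*)\le\Delta^qe^{-D},\qquad\nu(W\setminus\overline G)\le6C_2e^D\epsilon_n\le\Delta^qe^{-D}.$$
All other reference points of $U\cap(\overline G\triangle G^*)$ have $m<8\Delta e^{-D}$. Therefore
$$\int_{U\cap(\overline G\triangle G^*)}m\,d\nu\le C\Delta^{1+q}e^{-D}.$$

Apply (7) with $K=\lceil C_2e^D\rceil$. Its last term is of smaller order, since $\Delta^q\ge n^{-1+c}$. We obtain $E\mathcal L(\widehat G)\le C\Delta^{1+q}e^{-D}$. The logarithmic factors in $\Delta$ are absorbed by reducing the constant in $e^{-c\sqrt{\log n}}$.

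For a decision with only positive seams, exchange the signs and take complements in $\mathcal G$. This completes the proof of Theorem 1. ∎

### A.2 Proof of Theorem 2

#### Part (a): lower bound

We claim that there is an $L$-matched pair with finite supports inside the open chambers. For $L=1$ this is immediate.

For $L\ge2$, map each point to its vector of monomials of degrees $1,\dots,L-1$. Suppose that the images of the positive and negative chambers had disjoint convex hulls. Separation would give a nonconstant polynomial of degree less than $L$ that is nonnegative on $\mathcal C_+$ and nonpositive on $\mathcal C_-$. It would vanish on a wall of each $H_j$, and so be divisible by $\ell_1\cdots\ell_L$. This is impossible.

A common point of the hulls, followed by a dilation, gives the pair, with $m\ge\delta$ for a constant $\delta>0$. Apply Lemma 2 with $\lambda=c_0h^s$ and $h=cn^{-1/\{2s+d-(d-sq)/L\}}$. Condition (4) holds for small $c$, and the resulting bound has order $h^{s(1+q)}\asymp n^{-\kappa_L}$.

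#### Part (a): upper bound

Without seams, the decision is $\pm\operatorname{sign}\prod_j\ell_j$, and $m=\min_j|\tau_j|$ by (2). We keep steps 1 and 2 and estimate the product at several resolutions, in the manner of Kerkyacharian and Picard (1996). Let
$$h_*=(n')^{-1/\{2s+d-(d-sq)/L\}},\qquad\rho=h_*^s,\qquad h_t=2^{-t}h_0,$$
and let $T$ be the least integer with $h_T\le h_*$. We use the bandwidths $h_0,\dots,h_{LT}$. The smallest satisfies
$$h_{LT}\asymp h_*^L/h_0^{L-1}\ge(n')^{-1/(2s+sq)}.$$

If $(2+q)s>d$, then (5) and (6) apply to all these bandwidths. Otherwise the distribution of $X$ is known, and we make two changes. We replace $\widehat\Sigma$ by $E\widehat\Sigma$. The estimator then reproduces polynomials in expectation and has variance $O(\sigma_h^2)$, so (5) holds for every $h\le h_0$. We also simulate the reference points, taking $M$ to be a large enough power of $n$. Then (6) and (7) remain valid.

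For $x\in U$, write $I=I(x)$ and $l=|I|$. Define
$$f(x)=g_x(1,\dots,1)\,\rho^{-l}\prod_{j\in I}\tau_j(x).$$
At reference points of $U$, we have $f\ge0$ on $G^*$, $f\le0$ off $G^*$, and $|f|\ge(m/\rho)^l$.

Using a separate fresh batch for each $j$, put $\widehat\gamma_{j,0}=\ell_j(\widehat Q_{h_0})$ and $\widehat\gamma_{j,t}=\ell_j(\widehat Q_{h_t}-\widehat Q_{h_{t-1}})$ for $t\ge1$. For vectors $\mathbf t=(t_j)_{j\in I}$ of nonnegative integers, write $|\mathbf t|=\sum_jt_j$, and set
$$\widehat F(x)=g_x(1,\dots,1)\,\rho^{-l}\sum_{|\mathbf t|\le lT}\ \prod_{j\in I}\widehat\gamma_{j,t_j}(x).$$

By (5) and $|\tau_j|\le3\Delta$, the means $\gamma_{j,t}=E\widehat\gamma_{j,t}$ are $O(h_t^s)$. The variances are $O(\sigma_{h_t}^2)$, where $\sigma_{h_t}^2=h_t^{2s}2^{(2s+d)t}$. The remainder $\gamma_{j,LT+1}=\tau_j-\sum_{t\le LT}\gamma_{j,t}$ is $O(h_{LT+1}^s)$. In the expansion of $\prod_j\tau_j$, every term with $|\mathbf t|>lT$ is therefore $O(\rho^l)$. It follows that $|E\widehat F-f|\le C\log^Ln$.

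For the variance, fix $I$, $\mathbf t$ and a set $E\subset U$ on which $I(x)=I$. The covariance of $\prod_j\widehat\gamma_{j,t_j}$ at $x$ and $x'$ is
$$\sum_{\emptyset\ne I'\subset I}\ \prod_{j\in I'}\operatorname{Cov}\{\widehat\gamma_{j,t_j}(x),\widehat\gamma_{j,t_j}(x')\}\prod_{j\in I\setminus I'}\gamma_{j,t_j}(x)\gamma_{j,t_j}(x').$$
The term for $I'$ vanishes unless $|x-x'|\le4\min_{j\in I'}h_{t_j}$. Put $t'=\sum_{j\in I'}t_j$. By (6), the integral of this term over $E\times E$ is at most
$$C\nu(E)\,h_0^{2sl+d}\,2^{-2s|\mathbf t|+(2s+d)t'-d\max_{j\in I'}t_j}\le C\nu(E)\,h_0^{2sl+d}\,2^{d(l-1)T}.$$
Here we used $t'\le|\mathbf t|\le lT$ and $\max_{j\in I'}t_j\ge t'/l$. After division by $\rho^{2l}$, the bound is at most
$$C\nu(E)\,h_*^d\,(h_0/h_*)^{(2s+d)L}=C\nu(E)\rho^q.$$

Sum the standard deviations over $I$ and $\mathbf t$, and define $\widehat S$ by medians as before. Let $\beta=\log^{L+1}n$. Typically, every difference $E$ of two members of $\mathcal G$ satisfies
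$$\Big|\widehat S(E)-\int_{U\cap E}f\,d\nu\Big|\le\zeta(E):=\beta\{\nu(U\cap E)+\rho^q\}.$$

Choose $\overline G\in\mathcal G$ such that, for all $G\in\mathcal G$,
$$\widehat S(\overline G\setminus G)\ge-\zeta(\overline G\setminus G),\qquad\widehat S(G\setminus\overline G)\le\zeta(G\setminus\overline G).$$
The set $G^*$ qualifies, so a choice exists. Taking $G=G^*$ gives $\int_E|f|\,d\nu\le2\zeta(E)$ for both $E=U\cap\overline G\setminus G^*$ and $E=U\cap G^*\setminus\overline G$.

We have $|f|\ge4\beta$ wherever $m>4\beta\rho$. Hence, by (C.3) and a binomial tail bound, typically
$$\nu(E)\le2\nu\{m\le4\beta\rho\}+\rho^q\le C(\beta\rho)^q.$$
Since $m\le\rho(1+|f|)$, we get $\int_Em\,d\nu\le C(\beta\rho)^{1+q}$. Use $\overline G$ on $U$ and apply (7) with $K=1$. This proves (a), because $\rho^{1+q}=(n')^{-\kappa_L}$ and $\kappa_L<1$.

#### Part (b)

The first lower bound was proved in A.1. After screening, any decision on $U$ has risk at most $2\Delta P_X(m\le2\Delta)\le C\Delta^{1+q}$, up to a negligible term. This gives the upper bound.

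Now let $q=0$. Choose $\theta$ in a positive seam and $\theta'$ in a wall of the same hyperplane, both of norm at most $1/2$. The wall is a relatively open cone. So for some constant $K$, the point $\theta/D^2+t\theta'$ lies in the wall for all $t\in[K/D^2,1]$.

Let $T_D$ be the Chebyshev polynomial of degree $D$. By its extremal property, for large $D$ every univariate polynomial $p$ of degree less than $D$ satisfies
$$|p(0)|\le T_D\Big(\frac{D^2+K}{D^2-K}\Big)\max_{[K/D^2,1]}|p|\le C\max_{[K/D^2,1]}|p|.$$
The Hahn–Banach and Riesz theorems then give a signed measure $\psi$ on this segment of the wall, with total variation at most $C$, that has the same moments of degree less than $D$ as the point mass at $\theta/D^2$.

Add the negative part of $\psi$ to that point mass, and take the positive part of $\psi$ as the second measure. Walls lie in both $\mathcal C_+$ and $\mathcal C_-$. After normalization we therefore have a $D$-matched pair with $\int m\,d\mu_+\ge c/D^2$. Repeat the construction with a negative seam and average the two pairs. Both means of $m$ are now at least $c/D^2$.

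Apply Lemma 2 with $D=\lceil\log n\rceil$, $\lambda=c_0h^s$, and $nh^{2s+d}$ a constant small enough that $C_0z\le e^{-2}$. This gives $\mathcal R_n\ge cn^{-s/(2s+d)}/\log^2n$. ∎

### A.3 Proof of Corollary 1

If $L=1$, maximize $n^{-1}\sum_i\ell_1(Y_i)I(X_i\in G)$ over $\mathcal G$. The uniform deviation bound for VC classes gives risk $O(n^{-1/2})$.

If $L\ge2$, Lemma 1 or the first argument of A.2 gives a 2-matched pair whose margins are bounded below by a constant $\delta$. Apply Lemma 2 with $\lambda=c_0$. For each $n$, condition (4) holds for small enough $h$, because $h^{-d}z^2=c_0^4n^2h^d$. Hence $\mathcal R_n\ge c(c_0\delta)^{1+q}$ for all $n$. ∎

## References

Audibert, J.-Y. and Tsybakov, A. B. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633, 2007.

Beigel, R., Reingold, N., and Spielman, D. PP is closed under intersection. *Journal of Computer and System Sciences*, 50:191–202, 1995.

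Bonvini, M., Kennedy, E. H., and Keele, L. J. Minimax optimal subgroup identification. arXiv:2306.17464, 2023.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

Juditsky, A. and Nemirovski, A. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30:498–527, 2002.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

Kerkyacharian, G. and Picard, D. Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24:485–507, 1996.

Kitagawa, T. and Tetenov, A. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86:591–616, 2018.

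Kocsis, J. H., et al. Cognitive behavioral analysis system of psychotherapy and brief supportive psychotherapy for augmentation of antidepressant nonresponse in chronic depression: the REVAMP trial. *Archives of General Psychiatry*, 66:1178–1188, 2009.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 34:2326–2366, 2006.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

Newman, D. J. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11:11–14, 1964.

Reeve, H. W. J., Cannings, T. I., and Samworth, R. J. Optimal subgroup selection. *Annals of Statistics*, 51:2342–2365, 2023.

Sherstov, A. A. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42:2329–2374, 2013.

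Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107:1106–1118, 2012.

Zhou, X., Wang, Y., and Zeng, D. Sequential outcome-weighted multicategory learning for estimating optimal individualized treatment rules. Manuscript.

Zhou, Z., Athey, S., and Wager, S. Offline multi-action policy learning: generalization and optimization. *Operations Research*, 71:148–183, 2023.
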